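# The Dimension-Free Matrix-Vector Complexity of Nonmonotone Affine Variational Inequalities with a Fixed Number of Convex Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the variational inequality with the map $Bx+b$ on a set given by $k$ convex quadratic constraints, where $B$ need not be symmetric or monotone. We assume that $k$ is fixed, the data are bounded, an interior point is known, and the sum of the constraint Hessians is uniformly positive definite. We construct a deterministic method which reaches KKT residual $\varepsilon$ with $O(\varepsilon^{-(k+1)})$ products with $B$ and $B^T$, in every dimension. No method, deterministic or randomized, has a dimension-free bound of smaller order. In particular, the order is $\varepsilon^{-2}$ on a ball and $\varepsilon^{-3}$ for the two-constraint subproblem of trust region methods.

## 1. Introduction

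Variational inequalities describe equilibrium problems in which there may be no function to minimize. For a closed convex set $X\subset R^n$ and a map $F:R^n\to R^n$, the problem $VI(X,F)$ asks for

$$x\in X \quad\text{with}\quad F(x)^T(y-x)\ge 0\quad \forall y\in X. \tag{1.1}$$

We consider the case

$$F(x)=Bx+b,\qquad X=\{x:\ q_i(x):=x^TQ_ix+2p_i^Tx\le 1,\ i=1,\dots,k\}, \tag{1.2}$$

where the $Q_i$ are symmetric positive semidefinite and $B$ is arbitrary.

Peng [11] solved variational inequalities by unconstrained minimization of a merit function for the KKT system. He proposed a trust region method for (1.1), expecting its subproblems to be comparatively easy, and regarded the passage to a subproblem with few multipliers as a reduction of dimension. His experiments include (1.2) with $k=2$ and a nonsymmetric $B$. His convergence analysis is local, and it leaves open how hard these subproblems are.

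Several cases are understood. For monotone problems, $O(\varepsilon^{-1})$ evaluations of $F$ give residual $\varepsilon$ [3]. For symmetric $B$, the problem is solvable in polynomial time when $k$ is fixed [2], and rates for Krylov methods on a ball are given in [4]. Recently Anagnostides, Panageas and Yan [1] gave a polynomial-time algorithm for an arbitrary, explicitly given $B$ on one Euclidean ball. They also proved PPAD-completeness for the other $\ell_p$ balls and for quadratic maps. For general Lipschitz maps, the number of evaluations needed is exponential in the dimension [7]. For linear equations, sharp bounds on the number of matrix-vector products can be found in [5].

We determine the corresponding number for (1.2). Under the normalization of Section 2, and for fixed $k$, the best bound that holds in all dimensions is

$$\Theta(\varepsilon^{-(k+1)})$$

products with $B$ and $B^T$, for deterministic and randomized methods alike. Thus the dimension can be removed altogether without any monotonicity or regularity condition, and each constraint costs one factor $1/\varepsilon$.

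Section 2 contains the assumptions and three tools. The method is constructed in Section 3, and the lower bound is proved in Section 4. Section 5 returns to trust region subproblems and unconstrained methods.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbf 1=(1,\dots,1)^T$, and $Q(\lambda)=\sum_i\lambda_iQ_i$. For the constraints $(q_i-1)/2\le0$, the merit function of [11] is

$$\psi(x,\lambda)=\Big|Bx+b+\sum_i\lambda_i(Q_ix+p_i)\Big|^2+\sum_i\phi\Big(\lambda_i,\frac{1-q_i(x)}2\Big), \tag{2.1}$$

where $\phi(s,t)=\frac12(\sqrt{s^2+t^2}-s-t)^2$. It is known [14] that $\phi(s,t)\ge\frac19\min\{s,t\}^2$.

**Definition 2.1.** *A pair $(x,\lambda)$ is an $\varepsilon$-solution if $\psi(x,\lambda)\le\varepsilon^2$. A method knows $b$, $Q_i$ and $p_i$, and has access to $B$ only by queries. A query $y\in R^n$ returns $By$ and $B^Ty$. Arithmetic is exact.*

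**Assumptions.** For some $\kappa\ge1$:

(i) $\|B\|\le1$ and $|b|\le1$.

(ii) $Q_i\succeq0$, $\|Q_i\|\le\kappa$ and $|p_i|\le\kappa$ for all $i$, and $\sum_iQ_i\succeq I$.

Assumption (i) is a scaling of $F$. If one constraint is a ball and a strictly feasible point is known, then translation and scaling give the form (1.2) with (ii), for some $\kappa$.

The first tool is a standard polynomial iteration for the normal equations.

**Lemma 2.1.** *Let $\|G\|\le M$, $M\ge1$ and $\alpha,\tau\in(0,1]$. Given $y$, one can find, with $O((M/\alpha)\log(2/\tau))$ products with $G$ and $G^T$, either*

(a) *a vector $w$ with $|w|\le8|y|/\alpha$ and $|Gw-y|\le\tau|y|$, or*

(b) *a unit vector $c$ with $|G^Tc|\le\alpha$.*

*Proof.* Take an odd $d\in[2M/\alpha,4M/\alpha]$. For $\sigma=M\sin\theta\in[0,M]$, the formula

$$P(\sigma^2)=\frac{\sin d\theta}{d\sin\theta}=\frac1d\sum_{|j|<d/2}\cos2j\theta$$

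defines a polynomial of degree $(d-1)/2$. It satisfies $P(0)=1$, $\sigma|P(\sigma^2)|\le\alpha/2$ and $|1-P(\sigma^2)|\le d\sin\theta\le4\sigma/\alpha$. Hence $r=P(GG^T)y$ has the form $y-Gw$ with $|w|\le4|y|/\alpha$, and $|G^Tr|\le\alpha|y|/2$.

If $|r|>|y|/2$, return $c=r/|r|$. Otherwise repeat with $r$ in place of $y$. After $\lceil\log_2(1/\tau)\rceil$ rounds, the sum of the vectors $w$ satisfies (a). ∎

The next lemma and its proof are due to Knill, Laflamme and Viola [9].

**Lemma 2.2.** *Every subspace of $R^n$ of dimension $(k+1)^3$ contains a subspace $D$ of dimension $k+1$ on which $x^TQ_ix=w_i|x|^2$, $i=1,\dots,k$, for some $w\in R^k$.*

*Proof.* Choose successively $k(k+1)+1$ unit vectors $x_j$ which are mutually orthogonal for $I,Q_1,\dots,Q_k$. By Tverberg's theorem [15], the points $(x_j^TQ_ix_j)_i\in R^k$ can be split into $k+1$ groups whose convex hulls share a point $w$. If $\theta_j$ are the weights that represent $w$ in one group, form $\sum_j\sqrt{\theta_j}x_j$. These $k+1$ vectors span $D$. ∎

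Finally, we use the homotopy invariance of intersection numbers modulo 2, in the following form (see [8, Chapter 5]).

**Theorem 2.1.** *Consider a homotopy of continuous sections of a vector bundle of rank $d$ over a smooth $d$-dimensional manifold without boundary. Suppose that the zero set of the whole homotopy is compact. If the final section has exactly one zero, at which it is smooth and transversal, then the initial section has a zero.*

## 3. A Dimension-Free Method for VI

For fixed $\lambda$, the first KKT condition is a linear system with $n$ equations and $n+1$ homogeneous unknowns. We keep track of this excess of one on a grid of multipliers, by bordering the system with approximate null vectors as in a Grushin problem [13]. Where this fails, a large approximate null space appears. We then use that null space to adjust the values of the constraints.

Put

$$N=(k+1)^3+1,\quad \alpha=\frac1{4N},\quad \beta=\frac{\alpha^2}{16},\quad S=k(\kappa+2),\quad \Lambda=8k^2\kappa^2(7+4^{k+1}S).$$

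Let $\delta,\eta\in(0,1]$. In this section $C$ denotes constants that depend only on $k$ and $\kappa$, and not on $\delta$ or $\eta$. The number $\delta$ is a sufficiently small constant depending on $k$ and $\kappa$, and $\eta$ will be proportional to $\varepsilon$. For $z=(x,t)\in R^{n+1}$ define

$$A(\lambda)z=\eta^{-1}\Big[Bx+tb+\sum_i\lambda_i(Q_ix+tp_i)\Big].$$

Let $h=\Lambda/\lceil4k\kappa\Lambda/(\delta\eta)\rceil$, $\mathcal V=hZ^k\cap[0,\Lambda]^k$ and $v^*=\Lambda\mathbf 1$. Then

$$\|A(\lambda)-A(\mu)\|\le\delta\quad\text{if }|\lambda-\mu|_\infty\le2h, \tag{3.1}$$

$$x^T(B+Q(v^*))x\ge(\Lambda-1)|x|^2. \tag{3.2}$$

The method keeps a subspace $Y\subset R^{n+1}$ on which every $A(\lambda)$ is known. For each $v\in\mathcal V$ it keeps two matrices, both initially empty:

- $L_v$, with $m_v$ unit columns in $R^n$;
- $K_v$, with $r_v$ unit columns in $Z_v=Y\oplus R^{m_v}$.

Put $G_v=[A(v),L_v]$, and call $v$ *active* if $m_v<N$ and $r_v<N$.

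The operation Solve$(v,y)$ applies Lemma 2.1 to $G_v$ and $y$, with the above $\alpha$ and with $\tau=\delta$. In case (a), it adds the $R^{n+1}$-part of $w$ to $Y$, which takes one more query, and returns $w$. In case (b), it appends $c$ to $L_v$ and pads all stored vectors of $Z_v$ with a zero.

**Algorithm 3.1.**

*Step 0.* Compute $x$ with $|A(v^*)(x,1)|<\beta$, and let $Y$ be the span of $(x,1)$. Then perform Steps 1 and 2, in any order, until neither applies.

*Step 1.* Choose an active $v$, a grid point $u\ne v$ with $|u-v|_\infty\le2h$, and a column $c$ of $L_u$ that has no solution stored at $v$. Call Solve$(v,c)$. If it returns $w$, store $w$ as that solution.

*Step 2.* Choose an active $v$ and a unit vector $y\in Z_v$ with $K_v^Ty=0$ and $|G_vy|<\beta$. Call Solve$(v,G_vy)$. If it returns $w$, append $(y-w)/|y-w|$ to $K_v$.

*Step 3.* Output a pair $(x,\lambda)$ with $(x,1)\in Y$ and

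$$x\in X,\quad\lambda\ge0,\quad\lambda_i(1-q_i(x))=0\ \ \forall i,\quad \Big|Bx+b+\sum_i\lambda_i(Q_ix+p_i)\Big|\le\varepsilon. \tag{3.3}$$

The choice of $y$ in Step 2 and the whole of Step 3 need no queries. The main task is to show that the pair in Step 3 exists.

**Lemma 3.1.** *Step 3 is reached after $O(\eta^{-(k+1)})$ queries. At that time, every $v\in\mathcal V$ satisfies*

$$\|L_v^TL_v-I\|,\ \|K_v^TK_v-I\|,\ \|A(v)^TL_v\|\le\tfrac14,\qquad |G_v\zeta|\le C\delta|\zeta|\ \text{ on range}\,K_v. \tag{3.4}$$

*If $v$ is active, then*

$$|G_vy|\ge\beta|y|\quad\text{for all }y\in Z_v\text{ with }K_v^Ty=0, \tag{3.5}$$

*and for $0<|u-v|_\infty\le2h$ there are linear maps $T_{vu}:R^{m_u}\to Z_v$ with*

$$\|T_{vu}\|\le C,\qquad\|G_vT_{vu}-L_u\|\le C\delta. \tag{3.6}$$

*Proof.* For Step 0, apply Lemma 2.1 to $B+Q(v^*)$. Case (b) is excluded by (3.2), so $O(\log(2/\eta))$ queries suffice.

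Every call at $v$ increases $m_v$, increases $r_v$, or stores one of at most $5^kN$ solutions. There are $O(\eta^{-k})$ grid points, and each call costs $O(\eta^{-1})$ queries since $\|G_v\|\le C/\eta$. This gives the count.

A new column $c$ of $L_v$ has $|A(v)^Tc|\le\alpha$, and its inner products with the earlier columns are at most $\alpha$ in modulus. In Step 2 we have $|w|\le8\beta/\alpha=\alpha/2$. So a new column $\zeta$ of $K_v$ obeys the same bound on inner products, and $|G_v\zeta|\le2\delta\beta$. Since $N\alpha=1/4$, (3.4) follows.

Finally, (3.5) holds because Step 2 does not apply. Step 1 does not apply either, and the stored solutions are the columns of $T_{vu}$. ∎

Choose smooth functions $\chi_u:R^k\to[0,1]$ with $\chi_u(\lambda)=1$ for $|\lambda-u|_\infty\le h$ and $\chi_u(\lambda)=0$ for $|\lambda-u|_\infty\ge2h$. At most $4^k$ of them are nonzero at any point. Put $m=\sum_um_u$ and $Z=Y\oplus R^m$, so that each $Z_v$ is a subspace of $Z$. Define $G(\lambda):Z\to R^n$ by

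$$G(\lambda)(z,a)=A(\lambda)z+\sum_{u\in\mathcal V}\chi_u(\lambda)L_ua_u.$$

By its singular values we mean the square roots of the eigenvalues of $G(\lambda)^TG(\lambda)$ on $Z$.

**Lemma 3.2.** *Let $v$ be active and $|\lambda-v|_\infty\le h$. Then $G(\lambda)$ has $m+r_v-m_v$ singular values that are at most $C\delta<\beta/4$. All the others are at least $\beta/2$.*

*Proof.* Define $T:Z\to Z_v$ by

$$T(z,a)=(z,a_v)+\sum_{u\ne v}\chi_u(\lambda)T_{vu}a_u.$$

Only points with $|u-v|_\infty\le2h$ contribute. The map $T$ is the identity on $Z_v$. By (3.1) and (3.6), $\|T\|\le C$ and $\|G_vT-G(\lambda)\|\le C\delta$.

The subspace $E'=T^{-1}(\text{range}\,K_v)$ has dimension $m-m_v+r_v$, and $|G(\lambda)\zeta|\le C\delta|\zeta|$ on it by (3.4).

Now let $\zeta\perp E'$, and let $y$ be the part of $T\zeta$ orthogonal to range $K_v$. Then $\zeta-y\in E'$, so $|\zeta|\le|y|$. By (3.4) and (3.5),

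$$\beta|\zeta|\le|G_vy|\le|G(\lambda)\zeta|+C\delta|\zeta|.$$

The min-max principle gives the result for small $\delta$. ∎

Call $v$ *good* if it is active and $r_v-m_v=1$. Call $u\in\mathcal V$ a *wall point* if it is not good and $|u-v|_\infty\le h$ for some good $v$.

**Lemma 3.3.** *The point $v^*$ is good. For each wall point $u$ there are a vector $w_u\in R^k_+$ and a subspace $D_u\subset R^n$ of dimension $k+1$, with $D_u\times\{0\}\subset Y$, such that for $x\in D_u$ and $|\lambda-u|_\infty\le2h$,*

$$x^TQ_ix=w_{u,i}|x|^2,\quad |A(\lambda)(x,0)|\le3|x|,\quad\mathbf 1^Tw_u\ge1,\quad\lambda^Tw_u\le4. \tag{3.7}$$

*Proof.* By (3.2) and (3.4), $m_{v^*}=0$, and range $K_{v^*}$ meets $\{t=0\}$ only in $0$. So $r_{v^*}\le1$ and $v^*$ is active. Step 0 and (3.5) exclude $r_{v^*}=0$.

Let $u$ be a wall point next to a good $v$. If $u$ were active, Lemma 3.2 at $\lambda=u$, applied to both $u$ and $v$, would make $u$ good. Hence $r_u=N$ or $m_u=N$.

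In both cases $|G_u\zeta|\le C\delta|\zeta|$ on an $N$-dimensional subspace of $Z_u$. In the first case take range $K_u$. In the second, Lemma 3.2 for $v$ gives this inequality for $G(u)$ on a subspace of dimension $m+1$. Intersect that subspace with $Z_u$, which has codimension $m-N$ and on which $G(u)=G_u$.

For $\zeta=(z,a)$ in the resulting subspace, multiply $G_u\zeta$ by $L_u^T$. By (3.4),

$$\tfrac34|a|\le\tfrac14|z|+C\delta(|z|+|a|).$$

For small $\delta$ this gives $|a|\le|z|$, and then $|A(u)z|\le2|z|$. The vectors $z$ therefore form an $N$-dimensional subspace of $Y$. Intersect it with $\{t=0\}$ and apply Lemma 2.2.

The second relation in (3.7) follows from (3.1), and the third from Assumption (ii). For a unit $x\in D_u$, we have $\lambda^Tw_u=x^T(\eta A(\lambda)(x,0)-Bx)\le4$. ∎

**Theorem 3.1.** *Let Assumptions (i) and (ii) hold, and let $0<\varepsilon\le1$. With $\eta=\varepsilon/C$ for a suitable $C$, Algorithm 3.1 finds a pair satisfying (3.3), and hence an $\varepsilon$-solution, with $O(\varepsilon^{-(k+1)})$ queries. The implied constant depends only on $k$ and $\kappa$.*

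*Proof.* Let $\Omega$ be the union of the open cubes $\{\lambda\in R^k:|\lambda-v|_\infty<h\}$ over all good $v$. For $\lambda\in\Omega$, let $E(\lambda)\subset Z$ be the singular subspace of $G(\lambda)$ for the singular values below $\beta/3$. By Lemma 3.2, it has dimension $m+1$ and depends smoothly on $\lambda$. Thus

$$\mathcal M=\{(\lambda,\pm\zeta):\ \lambda\in\Omega,\ \zeta=(z,a)\in E(\lambda),\ |\zeta|=1\},$$

with $\zeta$ and $-\zeta$ identified, is a manifold of dimension $k+m$. Define

$$\hat q_i(z)=x^TQ_ix+2tp_i^Tx-t^2,\qquad W(\lambda)=S\sum_{u\text{ wall}}\chi_u(\lambda)w_u.$$

For $|z|\le1$ we have $\hat q_i(z)\ge-\kappa-1$. For $|z|=1$,

$$\sum_i\hat q_i(z)\ge|x|^2-2k\kappa|t||x|-kt^2\ge\tfrac12-4k^2\kappa^2t^2. \tag{3.8}$$

Let $\Pi$ be the projection onto $[0,\Lambda]^k$. For $0\le s\le\kappa+2$, consider on $\mathcal M$ the equations

$$a=0,\qquad\lambda-\Pi\big(\lambda+\hat q(z)+W(\lambda)+s\mathbf 1\big)=0. \tag{3.9}$$

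The first $m$ left sides are odd in $\zeta$ and the last $k$ are even. Together they form a section of a vector bundle of rank $m+k$ over $\mathcal M$.

*The zero set is compact.* Otherwise a limit of solutions satisfies (3.9) with $\lambda\in\partial\Omega\cap[0,\Lambda]^k$. A grid point $u$ nearest to $\lambda$ is not good. It lies within $3h/2$, hence within $h$, of a good point in the maximum norm. So $u$ is a wall point, and $\chi_u(\lambda)=1$.

Choose $i$ with $w_{u,i}\ge1/k$. Then $\hat q_i+W_i+s\ge1$, so (3.9) forces $\lambda_i=\Lambda$. But (3.7) gives $\lambda_i\le4k<\Lambda$.

*At $s=\kappa+2$ there is one zero, and it is transversal.* All components of $\hat q+W+s\mathbf 1$ are now at least 1. So the second equation forces $\lambda=v^*$, and near $v^*$ its left side is $\lambda-v^*$. By (3.2), the kernel of the linear map $E(v^*)\to R^m$, $(z,a)\mapsto a$, meets $\{t=0\}$ only in $0$. Hence this kernel is a line and the map is onto, as required.

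By Theorem 2.1, (3.9) has a solution at $s=0$. It satisfies $|z|=1$ and $|A(\lambda)z|\le1$. Put $y=\hat q(z)+W(\lambda)$.

*No multiplier equals $\Lambda$.* By (3.9), $\lambda^Ty=\Lambda\sum_i(y_i)_+$. Moreover,

$$\lambda^T\hat q=2x^T(\eta A(\lambda)z-Bx-tb)-\sum_i\lambda_i(x^TQ_ix+t^2)\le6-t^2\sum_i\lambda_i,$$

and $\lambda^TW\le4^{k+1}S$ by (3.7). If some $\lambda_i=\Lambda$, we obtain

$$\Lambda\Big(\sum_i(\hat q_i)_++t^2\Big)\le6+4^{k+1}S.$$

By (3.8), the bracket is at least $1/(8k^2\kappa^2)$. This contradicts the choice of $\Lambda$.

It follows that $y\le0$ and $\lambda^Ty=0$. In particular $\hat q\le0$, so $t^2\ge1/(8k^2\kappa^2)$ by (3.8).

*Removal of $W$.* Start from $\bar x=x/t$, for which $q_i(\bar x)-1=\hat q_i/t^2$. Take in turn the wall points $u$ with $\chi_u(\lambda)>0$. For each, choose a unit $d\in D_u$ orthogonal to the $k$ vectors $Q_i\bar x+p_i$, and replace $\bar x$ by

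$$\bar x+\sqrt{S\chi_u(\lambda)}\,d/|t|.$$

This increases $q_i(\bar x)$ by exactly $S\chi_u(\lambda)w_{u,i}/t^2$. At the end, $(\bar x,1)\in Y$ and $q_i(\bar x)-1=y_i/t^2$, so feasibility and complementarity hold exactly. By (3.7), the residual in (3.3) is at most

$$\eta(1+3\cdot4^k\sqrt S)/|t|\le C\eta.$$

Hence Step 3 succeeds, and Lemma 3.1 gives the number of queries. ∎

## 4. Lower Bounds for VI

Fix an invertible $k\times k$ matrix $\Gamma=(\gamma_{i\nu})$ with nonnegative entries, column sums at least 1, and $\Gamma^{-1}\mathbf 1>0$. A *block space* is a finite-dimensional real or complex space with an orthonormal basis divided into $k$ blocks. Let $P_\nu$ be the projection onto block $\nu$, and put

$$Q_i=\sum_\nu\gamma_{i\nu}P_\nu,\qquad p_i=0. \tag{4.1}$$

Then $Q(\lambda)=\sum_\nu u_\nu(\lambda)P_\nu$ with $u(\lambda)=\Gamma^T\lambda$, and Assumption (ii) holds with $\kappa=\max\{1,\max\gamma_{i\nu}\}$. For $\Gamma=I$, the set $X$ is a product of unit balls. In this section $C$ depends only on $\Gamma$, and $C_\delta$ may also depend on a new small parameter $\delta$.

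We first show that a linear system can compute Lipschitz functions of the multipliers, with a prescribed delay. A *filter* is a matrix $H$ with two vectors $f,g$ on a complex block space, such that $R(\lambda)=(H+Q(\lambda))^{-1}$ exists for all $\lambda\in R^k$. Its *response* is $g^*R(\lambda)f$. We write $\mathbf i=\sqrt{-1}$. A real $2\times2$ form of the scalar filters below is used in [1] for quadratic maps.

**Lemma 4.1.** *Fix $K\ge1$ and $\delta\in(0,1)$. There is $C_\delta\ge1$, depending also on $K$, with the following property. Let $\ell\ge1$ be an integer, let $|c|\le K\ell$, and let $h$ be a complex $K$-Lipschitz function on $R^k$ that vanishes for $|\lambda-c|\ge K$. Then there is a filter of dimension at most $C_\delta\ell$, with $\|H\|\le C_\delta\ell$ and $|f|,|g|\le C_\delta\sqrt\ell$, such that for all $\lambda$,*

$$\|R\|\le C_\delta,\quad|g^*R|\le C_\delta,\quad|Rf|\le\delta,\quad|g^*Rf-h(\lambda)|\le\delta. \tag{4.2}$$

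*Its basis vectors have depths in $\{0,\dots,\ell\}$. The matrix $H$ couples only depths differing by at most one, $f$ is supported at depth $0$, and $g$ at depth $\ell$.*

*Proof.* Since we may subtract $Q(c)$ from $H$, assume $c=0$. Direct sums of filters add their responses. The series connection

$$H=\begin{pmatrix}H_1&0\\-f_2g_1^*&H_2\end{pmatrix},\qquad f=\binom{f_1}0,\qquad g=\binom0{g_2}$$

multiplies them. The off-diagonal block of its resolvent is $R_2f_2g_1^*R_1$. So both operations preserve simultaneous boundedness of $R$, $Rf$, $g^*R$ and $g^*Rf$.

Define a *wire* in block 1, with coordinates $-\ell\le j\le\ell$, by

$$H=\text{diag}(j+\mathbf i),\qquad f_j=1,\qquad g_j=(-1)^j\binom{2\ell}{\ell+j}\Big/\binom{2\ell}{\ell}.$$

Here $\|R\|\le1$. Also $|Rf|$ and $|g^*R|$ are bounded by an absolute constant, because $|g_j|\le1$. By partial fractions, the response is

$$\theta=\Big[z\prod_{j=1}^\ell(1-z^2/j^2)\Big]^{-1},\qquad z=u_1(\lambda)+\mathbf i.$$

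Comparison with the $2\ell+1$ integers nearest to $-\text{Re}\,z$, together with Wallis' product, gives

$$\prod_{|j|\le\ell}|z+j|\ge\prod_{j=1}^\ell(j^2-\tfrac14)\ge\frac2\pi(\ell!)^2.$$

So $|\theta|\le\pi/2$.

Put $\Delta=\text{diag}(j)$ and orthonormalize $f,\Delta f,\dots,\Delta^{2\ell}f$. In this basis $H$ is tridiagonal and $f$ is a multiple of the first vector. The vector $g$ is a multiple of the last, since a difference of order $2\ell$ annihilates polynomials of lower degree. Number the basis from $0$, and give vector $j$ the depth $\min\{j,\ell\}$.

The polynomials $1/\theta$ and their derivatives are locally bounded, uniformly in $\ell$. By the Arzelà–Ascoli theorem, all the functions $h/\theta$ lie in one compact subset of $C_0(R^k)$. Consider the products of factors $(u_\nu\pm\mathbf i)^{-1}$ in which every $\nu$ occurs. By the Stone–Weierstrass theorem, their span is dense in $C_0(R^k)$. So a finite list of functions from this span, independent of $h$ and $\ell$, approximates every $h/\theta$ within $\delta/2$.

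Each function on the list is the response of a fixed filter with bounded resolvent, built from the scalar filters $H=\pm\mathbf i$. Give this filter depth 0 and connect it in series before the wire. Finally, multiply $f$ by a small constant and divide $g$ by the same constant, to obtain $|Rf|\le\delta$. ∎

Next we place a long tube in the space of multipliers. The idea of a winding tube comes from Hirsch, Papadimitriou and Vavasis [7]. Put $e=\mathbf 1/\sqrt k$.

**Lemma 4.2.** *Let $\ell\ge3$ and $J=\ell^k$. There is an injective map*

$$\Phi:[-3,J+3]\times\{y\perp e:|y|\le3\}\to R^k$$

*with $\Phi(0,0)=0$ and $|\Phi|\le C\ell$, such that $\Phi$ and its inverse are locally 2-Lipschitz. At every $(s,y)$, either $\Phi(s,y)=se+y$, or $s>0$ and all components of $\Phi(s,y)$ are positive.*

*Proof.* In an orthonormal frame whose first axis is $e$, take the lattice $\{0,100,\dots,100\ell\}^k$. Translate it by $C\ell e$, so that the 20-neighborhood of its convex hull lies in the open positive orthant. Go along the axis from $-3e$ to the corner $C\ell e$, and then visit all lattice points row by row. Round the turns by quarter circles of radius 10.

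Let $c(s)$ be the resulting unit-speed curve, with $c(0)=0$. It extends beyond $s=J+3$. Let $O(s)$ be the rotation that starts at $I$, is constant on segments, and turns with the tangent in the plane of each arc. Put $\Phi(s,y)=c(s)+O(s)y$. The normal discs of radius 3 are disjoint, and the singular values of the derivative lie in $[0.7,1.3]$. ∎

Call $(x,\lambda)$ a *$\tau$-point* for $(B,b)$ if

$$\lambda\ge0,\quad|(B+Q(\lambda))x+b|\le\tau,\quad q_i(x)\le1+\tau\ \ \forall i,\quad q_i(x)\ge1-\tau\ \text{ if }\lambda_i>0.$$

For $\tau\le1$, such a point has $|x|^2\le2k$.

**Lemma 4.3.** *There are $\tau_0\in(0,1)$ and $C_0$, depending only on $\Gamma$, with the following property. For each integer $\ell\ge3$ there are $B_0$ and $b_0$ on a real block space of dimension $D\le C_0\ell^{2k+1}$, whose basis vectors have nonnegative integer levels, such that:*

(a) *$\|B_0\|,|b_0|\le C_0\ell$, the vector $b_0$ is supported at level 0, and $B_0$ couples only levels differing by at most one;*

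(b) *there is no $\tau_0$-point for $(B_0,b_0)$ in which $x$ vanishes on all levels $\ge\ell(\ell^k-1)$.*

*Proof.* We work with complex spaces and separate real and imaginary parts at the end.

*Construction.* Since $\Gamma^{-1}\mathbf 1>0$, for a small fixed $\vartheta\in(0,1/3]$ the equations

$$\sum_\nu\gamma_{i\nu}\omega_\nu^2=1-\vartheta y_i,\qquad i=1,\dots,k,$$

define smooth functions $\omega_\nu(y)\ge1/C$ on $|y|\le3$. For $\lambda=\Phi(s,y)$ and $0\le j\le J$, put

$$\rho_j=(1-|y|)_+\cos\Big(\frac\pi2\min\{1,|s-j|\}\Big),\qquad\chi_j=\min\{1,(2-|y|)_+,(2-|s-j|)_+\}.$$

Outside the tube put $\rho_j=\chi_j=0$ and $y=0$. The functions $\rho_j$ and $\omega_\nu\chi_j$ are $C$-Lipschitz on $R^k$ and are supported within distance 8 of $c_j=\Phi(j,0)$. Further,

- $\chi_j\rho_j=\rho_j$, and $\rho_j\rho_{j'}=0$ for $|j-j'|>1$;
- the vector $\rho=(\rho_j)$ has $|\rho|\le1$, with $|\rho|=(1-|y|)_+$ in the part $0\le s\le J$ of the tube.

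Take nodes $(r,j)$ with $0\le r,j\le J$. For $r<J$ and $|j-j'|\le1$, join $(r,j)$ to $(r+1,j')$ by a filter from Lemma 4.1 for $h=2\rho_j\rho_{j'}$. For each node with $r\ge1$ and each $\nu$, add a scalar variable $o_{\nu rj}$ in block $\nu$. Join the node to this variable by a filter for $h=(u_\nu(\lambda-c_j)+\mathbf i)\omega_\nu\chi_j$.

The vector $x$ consists of these scalar variables and a state $x_{\mathcal F}$ for each filter $\mathcal F$. Put $\xi_{0,0}=1$ and $\xi_{0,j}=0$ for $j>0$. For $r\ge1$, let $\xi_{r,j}$ denote the sum of $g^*x_{\mathcal F}$ over the filters entering $(r,j)$. Define $B_0$ and $b_0$ by letting the components of $(B_0+Q(\lambda))x+b_0$ be

$$(H+Q(\lambda))x_{\mathcal F}-f\xi_{r,j}\qquad\text{and}\qquad(u_\nu(\lambda-c_j)+\mathbf i)\,o_{\nu rj}-g^*x_{\mathcal F}. \tag{4.3}$$

In the first expression $\mathcal F$ leaves $(r,j)$. In the second it enters $o_{\nu rj}$.

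The nodes have bounded degree, so $\|B_0\|,|b_0|\le C_\delta\ell$ and $D\le C_\delta\ell J^2$. Give the node $(r,j)$ the height $\max\{r,j\}$. In a filter from height $a$ to height $a'$, give depth $d$ the level $\ell a+(a'-a)d$. Give $o_{\nu rj}$ and its filter the level $\ell\max\{r,j\}$. This proves (a), once $\delta$ is fixed.

*Estimates.* Put $\tau_0=\delta/C_\delta$, with the constant of (4.2). Suppose that $(x,\lambda)$ violates (b). Then

$$\xi_{r,j}=0\quad\text{if }\max\{r,j\}\ge J-1. \tag{4.4}$$

Write $\xi=(\xi_{r,j})_{r\ge1}$, $\pi_r=\sum_j\rho_j\xi_{r,j}$ and $\pi=(\pi_0,\dots,\pi_{J-1})$.

Let a filter leave $(r,j)$ and have residual $e_{\mathcal F}$ in (4.3). By (4.2), both $|x_{\mathcal F}|$ and $|g^*x_{\mathcal F}-h(\lambda)\xi_{r,j}|$ are at most $\delta|\xi_{r,j}|+C_\delta|e_{\mathcal F}|$. Summing squares gives

$$\xi_{r+1,j}=2\rho_j\pi_r+E_{r,j},\qquad|E|\le C\delta(1+|\xi|). \tag{4.5}$$

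Since $\chi_j\rho_j=\rho_j$, the array $(\chi_j\xi_{r,j})_{r\ge1}$ is within $|E|$ of $\xi$. For each $\nu$, the array $(o_{\nu rj})$ is within $C\delta(1+|\xi|)$ of $(\omega_\nu\chi_j\xi_{r,j})$. The filter states have total norm at most $C\delta(1+|\xi|)$. Hence

$$\big||P_\nu x|-\omega_\nu|\xi|\big|\le C\delta(1+|\xi|).$$

As $|x|^2\le2k$, for small $\delta$ we get $|\xi|\le C$, $|E|\le C\delta$ and

$$\big|q_i(x)-(1-\vartheta y_i)|\xi|^2\big|\le C\delta. \tag{4.6}$$

Multiplying (4.5) by $\rho_j$ and summing over $j$ gives $\pi_{r+1}=2|\rho|^2\pi_r+\sum_j\rho_jE_{r,j}$. Since $\pi_J=0$, it follows that $2|\rho|^2|\pi|\le|\pi|+C\delta$. Together with (4.5), this shows that

$$|\rho|^2\ge\tfrac34\quad\Longrightarrow\quad|\pi|+|\xi|\le C\delta. \tag{4.7}$$

*Contradiction.* If $\lambda=0$, then $|\rho|=1$ and $\pi_0=1$, contrary to (4.7).

If $\lambda\ne0$, then some $q_i(x)\ge1-\tau_0$, so $|\xi|\ge1/2$ by (4.6). By (4.4) and (4.5), $\rho_j\ne0$ for some $j\le J-2$. Thus $\lambda=\Phi(s,y)$ with $s<J-1$. Since $\lambda\ge0$, Lemma 4.2 gives $s\ge0$.

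Let $y_i$ be the largest component of $y$ and $y_{i'}$ the smallest. In either alternative of Lemma 4.2 we have $\lambda_i>0$. So by (4.6),

$$\vartheta(y_i-y_{i'})|\xi|^2\le q_{i'}(x)-q_i(x)+C\delta\le2\tau_0+C\delta.$$

The components of $y$ sum to zero, so $|y|\le C\delta$. Then $|\rho|^2\ge3/4$, and (4.7) contradicts $|\xi|\ge1/2$. A sufficiently small $\delta$, depending only on $\Gamma$, therefore gives (b). ∎

It remains to hide this system by a rotation. We use the resisting oracle of [10] for deterministic methods, and the truncated likelihood ratios of [12] for randomized ones.

**Theorem 4.1.** *Let $X\subset R^n$ be given by (4.1), with $k$ blocks of equal size. There are $c,\varepsilon_0,C>0$, depending only on $\Gamma$, such that the following holds for $0<\varepsilon\le\varepsilon_0$ and every method that makes at most $c\varepsilon^{-(k+1)}$ queries.*

(a) *If the method is deterministic and $n\ge C\varepsilon^{-(2k+1)}$, it fails to find an $\varepsilon$-solution for some $(B,b)$ satisfying Assumption (i).*

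(b) *If the method is randomized and $n$ is sufficiently large in terms of $\varepsilon$ and $\Gamma$, it fails with probability greater than $1/2$ for some such $(B,b)$.*

*Proof.* Take the system of Lemma 4.3. Put $T=\ell(\ell^k-1)-1$, and let $\Pi_t$ be the projection onto the levels $\ge t$. For a block-preserving isometry $V:R^D\to R^n$, put

$$B_V=I+V(B_0-I)V^T.$$

Let $(x,\lambda)$ be a $\tau$-point for $(B_V,Vb_0)$, where $\tau=\tau_0/C$ with $C$ large. The part $x^\perp$ of $x$ orthogonal to range $V$ has $|x^\perp|\le|(I+Q(\lambda))x^\perp|\le\tau$. Hence $(V^Tx,\lambda)$ is a $\tau_0/2$-point for $(B_0,b_0)$. Also,

$$(1-\tau)\sum_i\lambda_i\le x^TQ(\lambda)x\le|x|\,(|B_Vx+Vb_0|+\tau),$$

so $\lambda$ is bounded independently of $n$. If $\Pi_{T+1}V^Tx$ were small enough, deleting it would leave a $\tau_0$-point, contrary to Lemma 4.3. Thus

$$|\Pi_{T+1}V^Tx|\ge\mu \tag{4.8}$$

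for some $\mu>0$ independent of $n$ and $V$.

We show that $T$ queries do not suffice to find a $\tau/2$-point. We may assume that the queries $y_1,\dots,y_T$ are orthonormal, and that the output $y_{T+1}=x$ has $|x|^2\le2k$.

*Deterministic methods.* First choose the columns of $V$ of level 0. After receiving $y_t$, choose those of level $t$ orthogonal to $y_1,\dots,y_t$. At the end, choose all remaining columns orthogonal to $y_1,\dots,y_{T+1}$. This is possible if $n/k\ge D+T+1$.

Then $\Pi_tV^Ty_t=0$ for all $t$. By Lemma 4.3(a), the answer to $y_t$ involves only columns already chosen. The output violates (4.8).

*Randomized methods.* Fix the random choices of the method. Take $V$ uniformly at random, and let $B=B_V+\sigma G$. Here $G$ has independent $N(0,1/n)$ entries and $\sigma=\tau/(6\sqrt{2k})$. The event $\|G\|\le3$ has probability tending to 1. On it, every $\tau/2$-point for $(B,Vb_0)$ is a $\tau$-point for $(B_V,Vb_0)$.

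The new information at step $t$ consists of the part of $By_t$ orthogonal to $y_1,\dots,y_{t-1}$ and the part of $B^Ty_t$ orthogonal to $y_1,\dots,y_t$. Given $V$ and the past, these are independent Gaussian vectors with covariance $(\sigma^2/n)I$ on their subspaces. Their means are the corresponding parts of $B_Vy_t$ and $B_V^Ty_t$.

Let $\mathbb P$ be the joint law of $V$ and these vectors. Define a second law $\mathbb P_0$ by replacing $V^Ty_t$ by $(I-\Pi_t)V^Ty_t$ in the two means. Put $a_t=\sqrt n\,|\Pi_tV^Ty_t|$.

Under $\mathbb P_0$, induction shows that $y_t$ depends only on independent noise and on the columns of level less than $t$. Given these, each other column is uniform on the unit sphere of a subspace of dimension at least $n/k-D$. So $\mathbb E_0a_t^2\le4k^2D$ when $n\ge2kD$.

A shift $d$ in the mean gives a Gaussian likelihood ratio with second moment $\exp(n|d|^2/\sigma^2)$. Hence the ratio at step $t$ has conditional second moment at most $\exp(C'a_t^2)$ under $\mathbb P_0$, where $C'=2\|B_0-I\|^2/\sigma^2$. The number $a_t$ is determined by $V$ and the steps before $t$. Successive conditioning and the inequalities of Cauchy–Schwarz and Markov now give, for any positive $K_1,\dots,K_t$,

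$$\mathbb P\big(a_s\le K_s\ \forall s<t,\ a_t>K_t\big)\le\exp\Big(\frac{C'}2\sum_{s<t}K_s^2\Big)\frac{2k\sqrt D}{K_t}.$$

Choose $K_1,\dots,K_{T+1}$ successively so that each right side is at most $1/(4T+4)$. These numbers depend neither on $n$ nor on the method. If $K_{T+1}/\sqrt n<\mu$, then (4.8) holds with probability at most $1/4$. Now average over the choices of the method. For large $n$, some instance with $\|G\|\le3$ has success probability less than $1/2$.

*Scaling.* In both cases, divide the matrix and the vector by $M=C\ell$, so that Assumption (i) holds. An $\varepsilon$-solution $(x,\lambda)$ of the scaled problem has

$$|\min\{\lambda_i,(1-q_i(x))/2\}|\le3\varepsilon.$$

Replace each $\lambda_i\le3\varepsilon$ by 0, and multiply $\lambda$ by $M$. This gives a $C\ell\varepsilon$-point for the unscaled problem. Take $\ell=\lfloor c'/\varepsilon\rfloor$ with $c'$ so small that $C\ell\varepsilon\le\tau/2$. For small $\varepsilon$ we then have $T\ge c\varepsilon^{-(k+1)}$ and $D+T+1\le C\varepsilon^{-(2k+1)}$. ∎

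## 5. Consequences for Trust Region Subproblems

Theorem 3.1, together with Theorem 4.1 for $\Gamma=I$, gives the result stated in the introduction.

**Corollary 5.1.** *Fix $k\ge1$ and $\kappa\ge1$. The least number of queries that suffices, in all dimensions, to find an $\varepsilon$-solution of every problem (1.2) satisfying Assumptions (i) and (ii) is $\Theta(\varepsilon^{-(k+1)})$ as $\varepsilon\to0$. This holds both for deterministic methods and for randomized methods with success probability at least $1/2$.*

For $k=1$, the order on the unit ball is $\varepsilon^{-2}$. For $k=2$, the matrix $\Gamma$ with rows $(1,1)$ and $(0,2)$ gives the constraints

$$|x|^2\le1,\qquad|P_2x|^2\le\tfrac12.$$

These have the form (4.2)–(4.3) of [11], and the order is $\varepsilon^{-3}$. The choice $\Gamma=\mathbf 1\mathbf 1^T+\theta I$, with any fixed $\theta>0$, shows that the exponent $k+1$ persists for ellipsoids arbitrarily close to one ball.

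The value and gradient of $\psi$ can be computed with two queries. So in high dimension, any unconstrained method that uses only these, including the BFGS method of [11], needs at least a constant times $\varepsilon^{-(k+1)}$ evaluations in the worst case to reach $\psi\le\varepsilon^2$.

The work of Algorithm 3.1 other than queries is also polynomial for fixed $k$ and $\kappa$. The test in Step 2 is a semidefiniteness test for a matrix of order $O(\varepsilon^{-k})$. For Step 3 we use [6, Theorem 1.2]: a real zero of a polynomial of degree $d$ in $r$ quadratic functions of $m$ variables, if one exists, can be computed in algebraic representation with $(dm)^{O(r)}$ arithmetic operations.

The squared residual in (3.3) is a polynomial in $\lambda$ and in the pairwise inner products of the $k+1$ vectors $Bx+b$ and $Q_ix+p_i$. With squared slack variables and a sum of squares, (3.3) therefore becomes one such equation, with bounded $d$, $r=O(k^2)$ and $m=O(\varepsilon^{-k})$. Thus, besides $O(\varepsilon^{-(k+1)})$ products with $B$, $B^T$ and the $Q_i$, the method uses a number of real operations that is linear in $n$ and polynomial in $1/\varepsilon$.

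The constants grow quickly with $k$, and we make no claim of practical efficiency. Theorem 4.1(b) concerns bounds that are uniform in $n$. It does not exclude a randomized method that trades a power of $1/\varepsilon$ for a factor growing with $n$. The convergence of an outer trust region iteration for nonlinear $F$ is a separate question and is not treated here.
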